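# On Lossless Embeddings in Optimal Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multidimensional scaling embeds a distribution on $\mathbb R^d$ into $\mathbb R^m$ by minimizing an average distortion of distances. Murray and Pickarski showed that for many costs the optimal embedding is a map. They suggested that its fibers should be manifolds of dimension $d-m$, and asked how much it can alter the topology of the data. We show that this picture breaks down inside the Gromov–Wasserstein family that they consider. For the cost $(|x-x'|^q-|y-y'|^q)^2$, with $m=1$, $d\ge2$, and any bounded, compactly supported density, we prove: 1) if $q<1$, every optimal embedding is injective off a null set; 2) its discontinuities are then dense wherever the density is bounded below; 3) the threshold is sharp, since injectivity fails on a ball for every $q\ge1$. Injectivity follows from a moment bound which holds for local minimizers in every embedding dimension, for power-law costs whose repulsion is more singular than Newtonian. The gain of integrability in this bound has the optimal order $1/d$.

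## 1 Introduction

Many dimension reduction methods choose an embedding by comparing distances before and after it is applied. Given a probability measure $\mu$ on $\mathbb R^d$, let $\Pi(\mu)$ be the set of *plans*, that is, probability measures on $\mathbb R^d\times\mathbb R^m$ with first marginal $\mu$. Murray and Pickarski [13] study the problem

$$
\min_{\pi\in\Pi(\mu)}\mathcal J(\pi),\qquad \mathcal J(\pi):=\iint c(x,x',y,y')\,\pi(dx\,dy)\,\pi(dx'dy'). \tag{1.1}
$$

A basic example is the *power stress*

$$
c=\big(|x-x'|^q-|y-y'|^q\big)^2, \tag{1.2}
$$

for which (1.1) is a Gromov–Wasserstein projection [13, (1.7)]. The choice $q=1$ is metric multidimensional scaling, and $q=2$ is the running example of [13].

The main theorem of [13] states that, for a class of $C^2$ costs, every optimal plan is induced by a map $T$. For $q=2$ the authors also describe $T$ by finitely many parameters, with jumps along specific hyperplanes. It is natural to ask how much of this structure survives for other costs. Before their Example 3.9 they reason that an embedding has to lose information, and they anticipate fibers of dimension $d-m$. In their conclusion they ask how far discontinuous embeddings can change the topology of the data. The following example, a special case of our results, shows that the answer depends sharply on $q$.

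**Example 1.1.** Let $\mu$ be uniform on a disc and let $m=1$. One expects $T$ to resemble the projection onto a diameter. For $q>1$, every optimal map does identify points with their mirror images across some diameter.

For $q<1$, however close to $1$, every optimal map is one-to-one on a set of full measure. The single number $T(x)$ determines both coordinates of $x$, and its first $n$ binary digits locate almost every $x$ with an error exponentially small in $n$. Moreover, there is no open set on which $T$ is continuous. In these respects $T$ behaves like the inverse of a space-filling curve, although the cost is continuous and charges only a bounded amount for identifying two points.

Our contributions are as follows.

1. (Theorem 3.2) We consider power-law costs whose repulsive part is $-|x-x'|^\lambda|y-y'|^b/b$ with $-m<b<2-m$. These include (1.2) with $m=1$ and $b=\lambda=q<1$. For data of dimension at least $m$, every local minimizer satisfies
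$$
\iint\frac{|x-x'|^\lambda}{|y-y'|^{m+\kappa/d}}\,d\pi\,d\pi<\infty ,
$$
where $\kappa>0$ does not depend on $d$ or $\mu$.
2. (Corollary 3.6 and Proposition 3.7) Consequently $x$ is a function of $y$, and can be decoded at a polynomial rate. The order $1/d$ in the exponent cannot be improved.
3. (Theorem 4.1) For (1.2) with $m=1$ and $q<1$, no optimal map of a bounded density in dimension $d\ge2$ is continuous on a ball where that density is bounded below.
4. (Theorem 5.1) For (1.2) with $m=1$ and any $q\ge1$, rotation-invariant data have optimal maps that are not injective.

These costs are not $C^2$, so the results do not contradict the main theorem of [13]. They show that for the power stress on the line, determinism improves to determinism in both directions exactly when $q<1$. They also show that no theorem on piecewise continuity or on manifold fibers can cover the whole family (1.2).

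Section 2 introduces the costs and collects basic facts about minimizers. Section 3 proves injectivity, Section 4 treats discontinuities, and Section 5 treats $q\ge1$. Section 6 lists open questions.

### 1.1 Related Work

Earlier work on (1.1) asks whether $y$ is a function of $x$. Besides [13], Clark, Needham and Weighill [7] prove this for finite data and general target spaces. We know of no earlier result that forces the reverse dependence when $d>m$.

The closest phenomenon was found by Calder, Huang, Murray and Pickarski [3]. For a continuum limit of t-SNE with $d>m$, they show that cutting the data into microstructure prevents the existence of a minimizer. In our setting minimizers exist, and the fine structure is a property of each of them. Haridas and Murray [9] study symmetric critical points of t-SNE which break the topology of the data. Landweber, Lazar and Patel [11] show that continuous maps to a lower dimension must have large fibers, and point out that discontinuous maps need not. Mitchison and Durbin [12] study numberings of a grid which minimize the sum of $q$-th powers of differences between neighbors. They find that $q<1$ behaves differently from $q=1$ and suggest that the optimizers are fractal.

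Our costs belong to the Box–Cox family of Chen and Buja [5]. They can be viewed as attractive–repulsive energies with one species for each data point. The notion of local minimizer that we use, and the testing of minimality against local averages, come from the one-species theory [2, 4]. Segregation of two species is studied in [6], among other works. We also borrow Hersch's conformal centering [10], a Gaussian rounding in the spirit of Goemans and Williamson [8], and the two-point rearrangement of Baernstein and Taylor [1].

## 2 Existence of Optimal Embeddings

Throughout we write $r=|x-x'|$ and $z=y-y'$. We denote the second marginal of $\pi$ by $\nu$, and we identify radial functions with their profiles. For a signed measure $\gamma$ we also write $\mathcal J(\gamma)=\iint c\,d\gamma\,d\gamma$.

Fix exponents $b>-m$ and $a>\max\{b,0\}$, and put $\lambda=a-b$. We consider the costs

$$
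c=A(z)+r^\lambda K(z)+c_0(r),\qquad A(z)=\frac{|z|^a}{a},\qquad K(z)=-\frac{|z|^b}{b}, \tag{2.1}
$$

where $K(z)=-\log|z|$ if $b=0$, and $0\cdot\infty=0$. The term $c_0(r)=-A(r)-r^\lambda K(r)$ does not affect the minimizers. With this choice $c$ is lower semicontinuous and nonnegative, and vanishes exactly when $|z|=r$. For $(a,b)=(2q,q)$ we recover (1.2), divided by $2q$.

Since $b>-m$, the kernel $K$ is locally integrable. A linear projection of a bounded, compactly supported density therefore has finite energy, so finiteness of the energy does not force injectivity.

### Assumptions

- **(H1)** The support of $\mu$ has diameter at most $1$.
- **(H2)** $\mathcal E_s(\mu):=\iint r^{-s}\,d\mu\,d\mu<\infty$ for all $0\le s<m$.
- **(H3)** $a\le2$ and $b<2-m$.

We always assume (H1). The cost is homogeneous, so by scaling this only requires compact support. Assumption (H2) says that the data are at least $m$-dimensional. It holds for bounded densities on $\mathbb R^d$ with $d\ge m$, and for bounded densities on compact submanifolds of dimension at least $m$. The condition on $b$ in (H3) says that $K$ is more singular than the Newtonian kernel. The table lists some costs that satisfy (H3).

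| Cost, up to a function of $r$ | $(a,b)$ | $m$ |
|---|---|---|
| $\frac1{2q}(r^q-\lvert z\rvert^q)^2$, $0<q<1$ | $(2q,q)$ | $1$ |
| $\frac12\lvert z\rvert^2-r^2\log\lvert z\rvert$ | $(2,0)$ | $1$ |
| $\frac12\lvert z\rvert^2+r^3/\lvert z\rvert$ | $(2,-1)$ | $2$ |
| $\frac12\lvert z\rvert^2+r^4/(2\lvert z\rvert^2)$ | $(2,-2)$ | $3$ |

The negative part of $K$ is at most $A/2+C$. Hence

$$
A(z)+r^\lambda|K(z)|\le C(1+c)\qquad\text{for } r\le1. \tag{2.2}
$$

Following [13], we define the *marginal problem* of a plan $\pi$ by

$$
J(y|x):=\int\big[A(y-y')+|x-x'|^\lambda K(y-y')\big]\,\pi(dx'dy').
$$

It is jointly continuous if $b>0$ and $\mathcal J(\pi)<\infty$. The next proposition adapts Theorems 2.9 and 3.2 and Proposition 4.1 of [13]. We include the short proof for completeness.

**Proposition 2.1.** *Problem (1.1) has a minimizer. If $b>0$, every minimizer is induced by a map $T$, and $T(x)$ minimizes $J(\cdot|x)$ for $\mu$-a.e. $x$.*

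*Proof.* The product of $\mu$ with the uniform measure on a ball has finite energy. By (2.2) and Fubini's theorem, the members of a minimizing sequence can be translated in $y$ so that $\int A(y)\,d\pi_n\le C$. Prokhorov's theorem and lower semicontinuity then give a minimizer $\pi=\mu(dx)\pi_x(dy)$.

Let $b>0$, and suppose that $\pi_x$ is not a Dirac mass for a set of $x$ of positive measure. Then there are $t,\delta>0$ and balls $B_1,B_2$ of diameter $t$, at distance at least $2t$, such that $\pi_x(B_1),\pi_x(B_2)\ge\delta$ on a set $E$ of positive measure. We may take $E$ to have arbitrarily small diameter. Let $\pi_x^i$ be $\pi_x$ conditioned on $B_i$, and let $\gamma=\mu|_E(dx)(\pi_x^1-\pi_x^2)(dy)$. Both $\pi+\delta\gamma$ and $\pi-\delta\gamma$ are plans, so adding their energies gives $\mathcal J(\gamma)\ge0$. But

$$
\mathcal J(\gamma)\le\mu(E)^2\big[2A(t)-2A(2t)+C(\operatorname{diam}E)^\lambda\big]<0
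$$

when the diameter is small, which is a contradiction.

Finally, fix a Borel set $E$ and $w\in\mathbb Q^m$. The right derivative at $t=0$ of the energy of $\pi+t(\mu|_E\otimes\delta_w-\pi|_{E\times\mathbb R^m})$ is $2\int_E[J(w|x)-J(T(x)|x)]\,d\mu$. This is nonnegative, and continuity of $J$ gives the last claim. ∎

## 3 Singular repulsion: injectivity via second-order perturbations

The argument in this section only moves points by small distances, so it applies to local minimizers as well.

**Definition 3.1.** A plan $\pi$ of finite energy is a *local minimizer* if there is $\ell_0>0$ with the following property. Whenever $(X,Y)$ has law $\pi$ and $Y'$ is a random variable with $|Y'-Y|\le\ell_0$, the law of $(X,Y')$ has energy at least $\mathcal J(\pi)$.

Under (H3) we set

$$
\sigma:=\min\{2-b-m,\ \lambda/2\}>0,\qquad s:=\max\{m+\sigma-\lambda,\,0\}<m .
$$

**Theorem 3.2 (Inverse moment bound).** *Assume (H1)–(H3). There is $\kappa=\kappa(a,b,m)>0$ such that every local minimizer satisfies*

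$$
\iint\frac{|x-x'|^\lambda}{|y-y'|^{m+\kappa/d}}\,d\pi\,d\pi\le C\big(\mathcal J(\pi)+\mathcal E_s(\mu)\big), \tag{3.1}
$$

*where $C$ depends only on $a,b,m,d,\ell_0$.*

To motivate the proof, imagine two distant groups of data that are spread evenly over the same region of $\mathbb R^m$. The factor $r^\lambda$ makes the repulsion between the groups stronger than the repulsion within them. Sorting them into alternating cells of size $\ell$ saves energy of order $\ell^{m+b}$. If the marginal problem were smooth, the displacement would cost only $O(\ell^2)$, so sorting would win at small scales when $m+b<2$.

We have no such smoothness. Instead we blur the plan at scale $\ell$, compute the cost of blurring exactly, and sort within the blurred plan. After integration over $\ell$, the costs of blurring nearly cancel while the gains from sorting add up.

### 3.1 Sorting and blurring

The first lemma splits an arbitrary distribution into two groups with a definite gain.

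**Lemma 3.3.** *There is $\kappa_0=\kappa_0(\lambda)>0$ such that, for every finite, compactly supported measure $\eta\ge0$ on $\mathbb R^d$, some continuous $\chi:\mathbb R^d\to[-1,1]$ satisfies*

$$
\iint r^\lambda\chi(x)\chi(x')\,d\eta\,d\eta\le-\frac{\kappa_0}{d}\iint r^\lambda\,d\eta\,d\eta .
$$

*Proof.* If $\eta$ is carried by one point, take $\chi=0$. Otherwise consider

$$
F(x_0,t)=\int\Big(t+\frac{|x-x_0|^2}{t}\Big)^{\lambda/2}\eta(dx),\qquad x_0\in\mathbb R^d,\ t>0 .
$$

This function is at least $t^{\lambda/2}\eta(\mathbb R^d)$ and at least $t^{-\lambda/2}\int|x-x_0|^\lambda d\eta$, so it attains its minimum. The lemma is invariant under translations and dilations, so we may assume that the minimum is at $(0,1)$. Put

$$
w(x)=(1+|x|^2)^{\lambda/2},\qquad \xi(x)=\frac{(2x,\,1-|x|^2)}{1+|x|^2}\in\mathbb S^d .
$$

The equation $\nabla F(0,1)=0$ says that $\int\xi\,w\,d\eta=0$.

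Draw $x,x'$ independently from the probability measure proportional to $w\,d\eta$, and let $u=\xi(x)\cdot\xi(x')$. The matrix $\mathbb E\,\xi\xi^T$ has trace one, so

$$
\mathbb Eu=0,\qquad \mathbb Eu^2=\|\mathbb E\,\xi\xi^T\|_F^2\ge\frac1{d+1}.
$$

The identity $1-u=2r^2/((1+|x|^2)(1+|x'|^2))$ gives

$$
r^\lambda=2^{-\lambda/2}w(x)w(x')f(u),\qquad f(u):=(1-u)^{\lambda/2}. \tag{3.2}
$$

The quotient $(1-f(u))/u$ extends to a positive continuous function on $[-1,1]$. Hence $uf(u)\le u-2c_1u^2$ for some $c_1=c_1(\lambda)>0$. Choose $\theta\in(0,1]$ with $2^{\lambda/2}\theta^2\le c_1$. Since $|\theta^{-1}\sinh(\theta u)-u|\le\theta^2u^2$ and $0\le f\le2^{\lambda/2}$, we have $f(u)\sinh(\theta u)\le\theta(u-c_1u^2)$. Therefore

$$
\mathbb E[f(u)\sinh(\theta u)]\le-\frac{\theta c_1}{d+1}\le-\frac{2^{-\lambda/2}\theta c_1}{2d}\,\mathbb Ef(u). \tag{3.3}
$$

Now let $Z$ be a standard Gaussian vector in $\mathbb R^{d+1}$ and set $\chi(x)=\sin(\sqrt\theta\,Z\cdot\xi(x))$. The product formula for sines gives $\mathbb E_Z[\chi(x)\chi(x')]=e^{-\theta}\sinh(\theta u)$. By (3.2) and (3.3), the claimed inequality holds on average over $Z$, and so it holds for some $Z$. ∎

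We next describe the effect of blurring. Let $\phi$ be the uniform probability density on the ball of radius $R_0=3+\sqrt m$ about the origin of $\mathbb R^m$. Put

$$
G=\phi*\phi,\qquad k=K-K*G .
$$

**Lemma 3.4.** *Assume (H3). With constants depending only on $a,b,m$:*

1. *$k-K$ is bounded on $\{|z|\le1\}$, and $|k(z)|\le C|z|^{b-2}$ for $|z|\ge1$. Also $|A*G-A|\le C(1+|z|)^{a-2}$.*
2. *There are $k_0>0$ and $t_0\in(0,\frac12]$ such that $k\ge k_0$ on $[0,t_0]$.*
3. *The integral $\int_0^Rk(t)t^{m-1}dt$ is nonnegative for all $R>0$, and is at most $CR^{m+b-2}$ for $R\ge1$.*

*Proof.* The density $G$ is bounded, radial and compactly supported. So $K*G$ and $A*G$ are continuous, and Taylor's formula gives the bounds at infinity in (1). Part (2) follows from $K*G(0)<K(0)\le+\infty$.

For (3), note that $\int_{B_R}k$ is the average, over $h$ with density $G$, of

$$
\int_{B_R\setminus(B_R+h)}K-\int_{(B_R+h)\setminus B_R}K .
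$$

The two sets have the same volume and $K$ is radially decreasing, so the difference is nonnegative. For large $R$ the volume is $O(R^{m-1})$, and $K$ oscillates by $O(R^{b-1})$ on the union of the two sets. ∎

Combining the two operations gives an inequality at each small scale.

**Proposition 3.5.** *Assume (H1) and (H3). There are $\kappa_1,C_1>0$, depending only on $a,b,m$, such that every local minimizer satisfies*

$$
\iint r^\lambda\Big[k(z/\ell)+\frac{\kappa_1}{d}\mathbf 1_{\{|z|\le\ell/2\}}\Big]d\pi\,d\pi\le C_1\iint\ell^{2-b}(\ell+|z|)^{a-2}\,d\pi\,d\pi \tag{3.4}
$$

*for all $0<\ell\le\ell_1:=\min\{1,\ell_0/R_0\}$.*

*Proof.* Let

$$
\psi=|B_{R_0}|^{-1}\big(\mathbf 1_{B_1(2e_1)}-\mathbf 1_{B_1(-2e_1)}\big).
$$

Then $\int\psi=0$. Distances within either ball are below $2$, and distances between the balls exceed $2$. Since $K$ is strictly decreasing,

$$
I_K:=\iint K(w-w')\psi(w)\psi(w')\,dw\,dw'>0 .
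$$

We write $\phi_\ell=\ell^{-m}\phi(\cdot/\ell)$, and define $\psi_\ell$ and $G_\ell$ in the same way.

Partition $\mathbb R^m$ into a grid of cubes $Q$ with side $\ell$ and centers $y_Q$. Put

$$
\mu_Q=\pi(\cdot\times Q),\qquad D_Q=\iint r^\lambda\,d\mu_Q\,d\mu_Q ,
$$

and let $\chi_Q$ be given by Lemma 3.3 for $\mu_Q$. Given signs $\varepsilon_Q=\pm1$, move each point $(x,y)$ with $y\in Q$ to $(x,w)$, where $w$ has density

$$
\phi_\ell(w-y)+\varepsilon_Q\,\chi_Q(x)\,\psi_\ell(w-y_Q).
$$

By the choice of $R_0$ we have $|\psi_\ell(w-y_Q)|\le\phi_\ell(w-y)$. So this is a probability density, and $|w-y|\le\ell_0$.

The resulting plan is $\pi_\ell+\sum_Q\varepsilon_Q\gamma_Q$, where $\pi_\ell$ is $\pi$ convolved with $\phi_\ell$ in $y$, and

$$
\gamma_Q=\chi_Q(x)\mu_Q(dx)\otimes\psi_\ell(w-y_Q)\,dw .
$$

The plan $\pi_\ell$ has finite energy because $(A+|K|)*G_\ell\le C_\ell(1+A)$. Also $\sum_Q|\gamma_Q|\le\pi_\ell$, so the expansion of the energy converges absolutely. Averaging over independent uniform signs removes the cross terms, and local minimality gives

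$$
0\le\mathcal J(\pi_\ell)-\mathcal J(\pi)+\sum_Q\mathcal J(\gamma_Q). \tag{3.5}
$$

We have $K(\ell z)=\ell^bK(z)$, up to an additive constant when $b=0$. Hence (2.2) and Lemma 3.4(1) give

$$
\mathcal J(\pi_\ell)-\mathcal J(\pi)\le C\iint\ell^2(\ell+|z|)^{a-2}\,d\pi\,d\pi-\ell^b\iint r^\lambda k(z/\ell)\,d\pi\,d\pi .
$$

Since $\int\psi=0$, terms of the cost that do not depend on $z$ contribute nothing to $\mathcal J(\gamma_Q)$. The product form of $\gamma_Q$ then gives

$$
\mathcal J(\gamma_Q)\le C\ell^a\nu(Q)^2-\frac{\kappa_0I_K}{d}\,\ell^bD_Q .
$$

Two points in the same cube satisfy $|z|\le\sqrt m\,\ell$, so $\ell^a\sum_Q\nu(Q)^2\le C\iint\ell^2(\ell+|z|)^{a-2}d\pi\,d\pi$.

Insert these bounds in (3.5), divide by $\ell^b$, and average over translations of the grid. Two points with $|z|\le\ell/2$ share a cube with probability at least $2^{-m}$. This proves (3.4) with $\kappa_1=2^{-m}\kappa_0I_K$. ∎

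### 3.2 Integration over scales

*Proof of Theorem 3.2.* Let $\alpha=\kappa/d$ and $p=m+\alpha$, where $\kappa\le\min\{\sigma/2,k_0\}$ will be fixed below.

We first absorb most of the right side of (3.4). Choose $L\ge1$ with $C_1L^{-\lambda}\le\alpha$. If $r>L(\ell+|z|)$, then

$$
\ell^{2-b}(\ell+|z|)^{a-2}=(\ell+|z|)^\lambda(1+|z|/\ell)^{b-2}\le L^{-\lambda}r^\lambda(1+|z|/\ell)^{b-2}.
$$

Otherwise $\ell+r\le2L(\ell+|z|)$. Using $a\le2$, $\ 2-b\ge m+\sigma$ and $\ell,r\le1$, we then get

$$
\ell^{2-b}(\ell+|z|)^{a-2}\le4L^2\ell^{m+\sigma}(\ell+r)^{\lambda-m-\sigma}\le CL^2\ell^{m+\sigma}r^{-s}.
$$

Define

$$
g(t)=k(t)+\frac{\kappa_1}{d}\mathbf 1_{\{t\le1/2\}}-\alpha(1+t)^{b-2}.
$$

The two cases turn (3.4) into

$$
\iint r^\lambda g(|z|/\ell)\,d\pi\,d\pi\le CL^2\ell^{m+\sigma}\mathcal E_s(\mu)\qquad\text{for }\ell\le\ell_1. \tag{3.6}
$$

For $\ell\ge\ell_1$, Lemma 3.4(1) and $b>-m$ give $g(|z|/\ell)\le C(\ell_1)\,\ell^m(1+|K(z)|)$. So by (2.2),

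$$
\iint r^\lambda g(|z|/\ell)\,d\pi\,d\pi\le C(\ell_1)\,\ell^m\big(1+\mathcal J(\pi)\big)\qquad\text{for }\ell\ge\ell_1. \tag{3.7}
$$

Next we examine $H(R):=\int_0^Rg(t)t^{p-1}dt$. On $[0,t_0]$ we have $g\ge k_0-\alpha\ge0$, so $H\ge0$ there. For $R\ge t_0$, Lemma 3.4(3) gives

$$
H(R)\ge\frac{\kappa_1}{d}\,\frac{t_0^p}{p}-\int_0^\infty|k(t)|\,|t^\alpha-1|\,t^{m-1}dt-\alpha\int_0^\infty(1+t)^{b-2}t^{p-1}dt .
$$

Here $|t^\alpha-1|\le\alpha|\log t|\max\{1,t^{\sigma/2}\}$. Since $m+b>0$ and $m+b-2+\sigma/2<0$, Lemma 3.4(1) bounds both subtracted terms by $C(a,b,m)\,\alpha$. We may therefore fix $\kappa=\kappa(a,b,m)$ so small that

$$
H(R)\ge\frac{c_2}{d}\qquad\text{for all }R\ge t_0,
$$

with $c_2=c_2(a,b,m)>0$.

Now integrate (3.6) and (3.7) against $\ell^{-p-1}d\ell$ over $(\delta,\infty)$. Because $m<p<m+\sigma$ and $\mathcal E_s(\mu)\ge1$, the right sides contribute at most $C(\mathcal J(\pi)+\mathcal E_s(\mu))$, uniformly in $\delta$. On the left we may use Fubini's theorem, since $g$ is bounded below. For $z\ne0$,

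$$
\int_\delta^\infty g(|z|/\ell)\,\ell^{-p-1}d\ell=|z|^{-p}H(|z|/\delta).
$$

This is nonnegative, and is at least $c_2d^{-1}|z|^{-p}$ once $\delta$ is small. For $z=0$ the integral is positive and tends to $+\infty$ as $\delta\to0$. Fatou's lemma gives (3.1). ∎

### 3.3 Decoding

**Corollary 3.6 (Lossless embeddings).** *Assume (H1)–(H3), let $\pi$ be a local minimizer, and let $0<\beta<\kappa/(\lambda d)$. There are maps $S_n:\mathbb R^m\to\operatorname{supp}\mu$, constant on dyadic cubes of side $2^{-n}$, such that*

$$
|x-S_n(y)|=o(2^{-\beta n})\qquad\text{for }\pi\text{-a.e. }(x,y).
$$

*In particular, $x=S(y)$ holds $\pi$-a.e. for a Borel map $S:\mathbb R^m\to\operatorname{supp}\mu$. If $\pi$ is induced by a map $T$, then $T$ is injective on a set of full $\mu$-measure.*

*Proof.* Let $\alpha=\kappa/d$ and $\ell=2^{-n}$, and use the notation $\mu_Q,D_Q$ for the dyadic grid of side $\ell$. By (3.1), $\sum_QD_Q\le C\ell^{m+\alpha}$. When $\nu(Q)>0$, choose the value $x_Q$ of $S_n$ on $Q$ so that $\int|x-x_Q|^\lambda d\mu_Q\le D_Q/\nu(Q)$. For each integer $N\ge1$, two applications of the Cauchy–Schwarz inequality give

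$$
\int_{\mathbb R^d\times[-N,N)^m}|x-S_n(y)|^{\lambda/2}d\pi\le\sum_{Q\subset[-N,N)^m}D_Q^{1/2}\le C_N\,2^{-n\alpha/2}.
$$

Hence $\sum_n(2^{\beta n}|x-S_n(y)|)^{\lambda/2}<\infty$ almost everywhere. Let $S=\lim S_n$ where the limit exists, and let $S$ be a fixed point of $\operatorname{supp}\mu$ elsewhere. ∎

Suppose that $d>m$ and that $\mu$ has a positive density on an open set. Then such a map $T$ cannot agree almost everywhere on that set with a $C^1$ map. Indeed, near a point of maximal rank a $C^1$ map is a projection in suitable coordinates, and by Fubini's theorem a projection is not injective on any set of full measure.

The next result shows that the gain $\kappa/d$ has the right order in $d$.

**Proposition 3.7.** *If $\mu$ has a bounded density on $\mathbb R^d$, then every $\pi\in\Pi(\mu)$ satisfies $\iint r^\lambda|z|^{-m-m\lambda/d}\,d\pi\,d\pi=\infty$.*

*Proof.* For a small constant $c_3>0$, any ball of radius $c_3\nu(Q)^{1/d}$ contains at most half the mass of $\mu_Q$. Hence $D_Q\ge c_4\nu(Q)^{2+\lambda/d}$. Half of the mass of $\nu$ lies in $O(\ell^{-m})$ cubes of side $\ell$, so Jensen's inequality gives

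$$
\iint_{\{|z|\le\sqrt m\,\ell\}}r^\lambda\,d\pi\,d\pi\ge\sum_QD_Q\ge c_5\,\ell^{m+m\lambda/d}
$$

for small $\ell$. If the integral in the statement were finite, dominated convergence would make the left side $o(\ell^{m+m\lambda/d})$. ∎

**Remark 3.8 (Finite samples).** Let $x_1,\dots,x_n$ be distinct points satisfying (H1), assume (H3), and let $y_1,\dots,y_n$ minimize $\sum_{i\ne j}c(x_i,x_j,y_i,y_j)$. In the proof of Proposition 3.5, move the points independently given the signs. This gives (3.4) with both integrals restricted to $i\ne j$. Random placement in a ball bounds the normalized minimum energy by a constant, and the rest of the proof is unchanged. Thus

$$
\frac1{n^2}\sum_{i\ne j}\frac{|x_i-x_j|^\lambda}{|y_i-y_j|^{m+\kappa/d}}\le C\Big(1+\frac1{n^2}\sum_{i\ne j}|x_i-x_j|^{-s}\Big).
$$

For independent samples from a measure satisfying (H1) and (H2), the expectation of the right side is bounded uniformly in $n$.

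## 4 Dense discontinuities via the marginal problem

Corollary 3.6 allows an exceptional null set, so it does not by itself rule out continuity. We now use the marginal problem, which constrains every point of a region where $T$ is continuous.

**Theorem 4.1 (Dense discontinuities).** *Consider the cost (1.2) with $0<q<1$, $m=1$ and $d\ge2$. Suppose that $\mu$ has a bounded density, which is bounded below by a positive constant on an open ball $U$. Then no optimal map agrees almost everywhere on $U$ with a continuous function.*

A continuous $T$ would have long level sets, and every point on them would solve the marginal problem. We show that this forces certain functions of the decoder $S$ to be continuous. That is impossible, because $S$ comes close to every point of a level set.

*Proof.* We use the normalization (2.1). Suppose that the conclusion fails. After shrinking $U$ and changing $T$ on a null set, we may assume that $T$ is bounded and continuous on $U$. By Proposition 2.1 and continuity, $T(x)$ minimizes $J(\cdot|x)$ for every $x\in U$.

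By Corollary 3.6, $T$ is not constant on $U$. Join two points with different values by a segment, and translate the segment slightly sideways. This gives two segments in $U$, at a distance $\delta_0>0$ from each other, whose images under $T$ both contain a bounded open interval $I$.

The definition of $k$ and Lemma 3.4(1) give

$$
\int J(y+\ell w|x)G(w)\,dw-J(y|x)=e_\ell(y)-\ell^q\int|x-x'|^q\,k(z/\ell)\,\pi(dx'dy'), \tag{4.1}
$$

where $e_\ell$ does not depend on $x$ and $|e_\ell(y)|\le C\ell^2\int(\ell+|z|)^{2q-2}\nu(dy')$. In the present case $k$ is bounded and continuous. We also have

$$
\int_\delta^\infty k(z/\ell)\,\frac{d\ell}{\ell^2}=\frac1\delta\,\Phi(z/\delta),\qquad \Phi(t):=\frac1{|t|}\int_0^{|t|}k . \tag{4.2}
$$

By Lemma 3.4, $0\le\Phi(t)\le C(1+|t|)^{q-2}$, and $\Phi\ge k_0$ on $[-t_0,t_0]$.

*Step 1: $\nu$ has a bounded density on $I$.* Fix $y\in I$, and choose $x_1,x_2$ on the two segments with $T(x_1)=T(x_2)=y$. The left side of (4.1) is nonnegative at both points, and $|x_1-x'|^q+|x_2-x'|^q\ge\delta_0^q$ for every $x'$. Add the two inequalities and integrate against $\ell^{-q-2}d\ell$ over $(\delta/t_0,\infty)$. By (4.2),

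$$
\frac{\nu(B_\delta(y))}{\delta}\le C\iint_\delta^\infty\ell^{-q}(\ell+|z|)^{2q-2}\,d\ell\,\nu(dy')\le C\int(\delta+|z|)^{q-1}\nu(dy').
$$

The last expression decreases in $\delta$, so it also bounds the finite number $M_\delta=\sup_{t\ge\delta}\nu(B_t(y))/t$. Splitting $\{|z|<\epsilon\}$ into dyadic shells gives

$$
M_\delta\le C\epsilon^qM_\delta+C\epsilon^{q-1}\qquad\text{for }\delta\le\epsilon .
$$

Fix $\epsilon$ with $C\epsilon^q\le\frac12$ and let $\delta\to0$. We obtain

$$
\nu(B_t(y))\le Ct\qquad\text{for all }y\in I,\ t>0. \tag{4.3}
$$

In particular, $\nu$ has a bounded density $\rho$ on $I$.

*Step 2: estimates for the marginal problem.* Put $\beta=q(1-q)$. By (4.3), $\int|z|^{-\theta}\nu(dy')$ is bounded uniformly over $y\in I$ for each $\theta\in[0,1)$. Hence

$$
|e_\ell(y)|\le C\ell^{1+q+\beta}\int|z|^{q-1-\beta}\nu(dy')\le C\ell^{1+q+\beta}. \tag{4.4}
$$

Since $d\ge2$ and $\mu$ has a bounded density, $x\mapsto\nabla_x|x-\cdot|^q$ is a bounded continuous map into $L^2(\mu)$. Also $K(y-T(\cdot))\in L^2(\mu)$ by (2.2). So $J(y|\cdot)$ is $C^1$, with gradient bounded locally uniformly in $y$.

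For $y\in I$ and $|y_1-y|\le h\le1$, we have

$$
|K(y_1-y')-K(y-y')|\le Ch(h+|z|)^{q-1}\le Ch^{q+\beta}|z|^{-\beta},
$$

and $|A(y_1-y')-A(y-y')|\le Ch(h+|z|)^{2q-1}$. The latter integrates to $O(h)$. As $2\beta<1$, the Cauchy–Schwarz inequality gives, for $x\in U$,

$$
|J(y_1|x)-J(y|x)|+|\nabla_xJ(y_1|x)-\nabla_xJ(y|x)|\le Ch^{q+\beta}. \tag{4.5}
$$

*Step 3: an identity on superlevel sets.* The function $\varphi(x)=J(T(x)|x)$ is a minimum of uniformly Lipschitz functions on $U$, so it is Lipschitz. Wherever it is differentiable, $\nabla\varphi(x)=(\nabla_xJ)(T(x)|x)$. For $y\in\mathbb R$, set

$$
v_y=J(y|\cdot)-\varphi,\qquad E_y=\{x\in U:T(x)>y\}.
$$

Since $T$ is continuous, any segment from $E_y$ to $U\setminus E_y$ meets $\{T=y\}$, where $v_y=0$. Thus $v_y\mathbf 1_{E_y}$ is Lipschitz on $U$, with gradient $\mathbf 1_{E_y}\nabla v_y$ almost everywhere. For every $\zeta\in C_c^\infty(U;\mathbb R^d)$, it follows that

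$$
\int_{E_y}\operatorname{div}(\zeta v_y)\,dx=0 .
$$

Using this at $y\in I$ and at $y+h$, with $|h|\le1$, we find

$$
\int_{E_y}\operatorname{div}\big(\zeta\,[J(y+h|\cdot)-J(y|\cdot)]\big)dx=\int(\mathbf 1_{E_y}-\mathbf 1_{E_{y+h}})\operatorname{div}(\zeta v_{y+h})\,dx=O(|h|^{1+q+\beta}). \tag{4.6}
$$

For the last bound, note that $|T-y|\le|h|$ on $E_y\triangle E_{y+h}$. This set has volume $O(|h|)$, by (4.3) and the lower bound on the density. On it, (4.5) gives $|v_{y+h}|+|\nabla v_{y+h}|\le C|h|^{q+\beta}$ almost everywhere.

*Step 4: continuous functions of the decoder.* Define

$$
P_\zeta(y,x')=\int_{E_y}\operatorname{div}_x\big(\zeta(x)|x-x'|^q\big)dx,\qquad 
\Theta_\ell(y)=\int P_\zeta(y,S(y'))\,k(z/\ell)\,\nu(dy').
$$

The function $P_\zeta$ is bounded and continuous on $I\times\operatorname{supp}\mu$. This holds because its integrand depends continuously on $x'$ in $L^1$, and $|E_y\triangle E_{y+h}|\to0$ as $h\to0$. So the functions $\Theta_\ell$ are continuous and uniformly bounded on $I$.

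Apply the functional $f\mapsto\int_{E_y}\operatorname{div}(\zeta f)\,dx$ to (4.1), and recall that $x'=S(y')$ almost everywhere. By (4.4) and (4.6), $|\Theta_\ell|\le C\ell^{1+\beta}$ on $I$ for small $\ell$. Hence

$$
F_\zeta(y):=\int_0^\infty\Theta_\ell(y)\,\frac{d\ell}{\ell^2}
$$

is continuous on $I$.

On the other hand, $\Phi$ has an integrable, radially decreasing majorant, and $c_*:=\int\Phi>0$. By (4.2), at every Lebesgue point $y\in I$ of the bounded function $(\rho,S)$,

$$
F_\zeta(y)=\lim_{\delta\to0}\int P_\zeta(y,S(y'))\,\frac{\Phi(z/\delta)}{\delta}\,\nu(dy')=c_*\,\rho(y)\,P_\zeta(y,S(y)). \tag{4.7}
$$

The part of $\nu$ outside $I$ contributes only $O(\delta^{1-q})$ here. The set of these Lebesgue points does not depend on $\zeta$.

*Step 5: contradiction.* Let $V=\{x\in U:T(x)\in I\}$, a nonempty open set. Let $V_0$ consist of those $x\in V$ for which $S(T(x))=x$ and $T(x)$ is a Lebesgue point as above with $\rho(T(x))>0$. Then $\mu(V\setminus V_0)=0$, so $V_0$ is dense in $V$. Fix $x_0\in V_0$ and put $y_0=T(x_0)$.

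Let $\Sigma\subset\{T=y_0\}$ be the support in $U$ of the distribution $\nabla\mathbf 1_{E_{y_0}}$. It is nonempty, since $T$ takes values on both sides of $y_0$. It has no isolated points, since punctured balls are connected when $d\ge2$. We may therefore pick $\bar x\in\Sigma\setminus\{x_0\}$.

Approach $\bar x$ by points $x\in V_0$ along which $\rho(T(x))$ converges to some $\bar\rho\ge0$. By (4.7) and the continuity of $F_\zeta$ and $P_\zeta$,

$$
\rho(y_0)P_\zeta(y_0,x_0)=\bar\rho\,P_\zeta(y_0,\bar x)\qquad\text{for every }\zeta .
$$

In other words, $\int_{E_{y_0}}\operatorname{div}(\zeta f)\,dx=0$ for every $\zeta$, where

$$
f(x)=\rho(y_0)|x-x_0|^q-\bar\rho\,|x-\bar x|^q .
$$

Since $f(\bar x)>0$, the function $f$ is smooth and positive on a punctured ball about $\bar x$. Taking $\zeta$ supported there and replacing it by $\zeta/f$ shows that $\nabla\mathbf 1_{E_{y_0}}$ vanishes on the punctured ball. Then $\bar x$ is isolated in $\Sigma$, which is a contradiction. ∎

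## 5 Convex powers: symmetry via polarization

It remains to show that $q=1$ is the exact threshold for injectivity on the line. For $q\ge1$ the function $|z|^q$ is convex, which allows a two-point rearrangement as in [1].

**Theorem 5.1 (Sharpness of the threshold).** *Consider the cost (1.2) with $m=1$ and $d\ge2$. Let $\mu$ be invariant under $O(d)$, with $\mu(\{0\})=0$. If $q>1$, then for every optimal map $T$ there is an axis such that $T\circ R=T$ holds $\mu$-a.e. for each reflection $R$ fixing that axis pointwise. If $q=1$, the same is true of at least one optimal map. These maps are not injective on any set of full measure.*

*Proof.* Optimal maps lie in $L^2(\mu)$ by (2.2), so we may define $e(T)=\int x\,T(x)\,d\mu$. The optimal plans with $\int y\,d\pi=0$ form a weakly compact set with bounded second moments, and all of them are maps by Proposition 2.1. When $q=1$ we may therefore choose $T$ to maximize $|e(T)|$ among them. When $q>1$, let $T$ be any optimal map.

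Take a unit vector $n\perp e(T)$. Let $R$ be the reflection across $n^\perp$, and let $\Omega^+=\{x\cdot n>0\}$. The hyperplane $n^\perp$ is $\mu$-null. Define $T^R=\max\{T,T\circ R\}$ on $\Omega^+$ and $T^R=\min\{T,T\circ R\}$ elsewhere. The maps $T^R$ and $T$ have the same law, so their energies differ only through the term $-2\iint r^q|T(x)-T(x')|^q\,d\mu\,d\mu$.

For $x,x'\in\Omega^+$, let $u,\bar u,v,\bar v$ be the values of $T$ at $x,Rx,x',Rx'$. The four corresponding pairs contribute

$$
|x-x'|^q\big(|u-v|^q+|\bar u-\bar v|^q\big)+|x-Rx'|^q\big(|u-\bar v|^q+|\bar u-v|^q\big)
$$

to this double integral. Passing to $T^R$ exchanges the two brackets if $(u-\bar u)(v-\bar v)<0$, and otherwise leaves them unchanged. By convexity, the exchange places the larger bracket second, and that bracket is strictly larger if $q>1$. Since $|x-Rx'|>|x-x'|$, we get $\mathcal J(T^R)\le\mathcal J(T)$.

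Suppose that $T\ne T\circ R$ on a set of positive measure. Since

$$
0=e(T)\cdot n=\int_{\Omega^+}(x\cdot n)(T-T\circ R)\,d\mu ,
$$

the difference $T-T\circ R$ takes both signs on subsets of $\Omega^+$ of positive measure. If $q>1$, this gives $\mathcal J(T^R)<\mathcal J(T)$, a contradiction. If $q=1$, then $T^R$ is optimal and

$$
e(T^R)=e(T)+2n\int_{\Omega^+}(x\cdot n)(T\circ R-T)_+\,d\mu
$$

is strictly longer than $e(T)$, again a contradiction.

So $T=T\circ R$ almost everywhere for each $n\perp e(T)$, and any line through $0$ containing $e(T)$ serves as the axis. As $Rx\ne x$ almost everywhere, $T$ is not injective on a set of full measure. ∎

For the uniform measure on a sphere, these maps are functions of the height along the axis. They collapse whole parallels, in line with the picture proposed in [13]. For the same data and any $q<1$, Corollary 3.6 shows that every optimal map is injective off a null set.

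## 6 Conclusion

An optimal embedding into a lower dimension need not lose any information. For the power stress on the line with $q<1$, it loses none for any compactly supported data satisfying (H2). For a density in dimension $d\ge2$ that is bounded above and below on an open set, it achieves this with discontinuities in every part of that set. Standard metric multidimensional scaling, $q=1$, lies exactly at the edge of this regime.

Several questions remain open.

- We proved that the threshold $b=2-m$ is sharp only for $m=1$. Is it sharp for $m\ge2$, in particular for logarithmic repulsion in the plane?
- For the uniform measure on a square and $q<1$, is the support of the embedded measure a Cantor set? Theorem 4.1 gives dense discontinuities, but it does not give gaps in the image.
- Theorem 3.2 and Proposition 3.7 determine the best gain of integrability up to a factor independent of $d$. What is its exact value?
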